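\documentclass[preprint,12pt]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
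\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{frontmatter}
\title{Sharp mean-field approximation rates for controlled reflected McKean--Vlasov equations on the half-line with additive L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately a controlled McKean--Vlasov equation reflected at zero describes the $N$-particle system in which every particle uses an independent copy of the control. The noise is an additive square-integrable L\'evy process with exponent $\psi$. The drift and the running, reflecting and terminal costs are bounded and smooth. For controls chosen independently of the noise, a class that covers smooth feedback rules, we prove that the error in the cost is at most a constant times
\[
\Theta_N=\int_{\R}\frac{d\xi}{N(1+\operatorname{Re}\psi(\xi))^2+\xi^2},
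\]
and that this order is attained for every symmetric noise. Thus reflection can destroy the usual weak rate $1/N$: for symmetric tempered $\alpha$-stable noise the sharp rate is $1/N$ if $\alpha>1/2$, $(\log N)/N$ if $\alpha=1/2$, and $N^{-1/(2-2\alpha)}$ if $\alpha<1/2$. For arbitrary adapted relaxed controls the threshold is different. If the jumps are completely monotone and the costs vanish at the terminal time, the error is $O(1/N)$, uniformly in the control and the data, when $\int(1+\operatorname{Re}\psi)^{-1}<\infty$; for symmetric noise this condition is also necessary. Finally, in the first class of controls, the centred central limit theorem holds for all data exactly when the noise is not a compound Poisson process with drift.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A McKean--Vlasov equation describes one member of a large, weakly interacting population \cite{McKean1966,Sznitman1991}. When the state is a reserve, a stock or a workload, it must stay nonnegative and it is exposed to sudden shocks. This leads to equations with both reflection and jumps. Lu and Wang \cite{LuWang2026} recently formulated the drift control problem for such equations on the half-line, with a cost charged on the reflecting process, and established the existence of optimal relaxed controls. The limiting problem stands in for a finite population, so one needs to know how large an error is made when its controls are used by $N$ particles.

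Without reflection, the answer for smooth coefficients is well known. The empirical measure fluctuates on the scale $N^{-1/2}$, but the fluctuation is centred, and expected values are accurate to order $1/N$. We refer to Kolokoltsov \cite{Kolokoltsov2010}, Mischler, Mouhot and Wennberg \cite{MMW2015}, and Chassagneux, Szpruch and Tse \cite{CST2022}. This argument needs no nondegeneracy of the noise, but it needs the solution to be twice differentiable with respect to the measure. When differentiability is missing, the bias can be larger; see Gast \cite{Gast2017} for population processes. For nondegenerate Brownian noise, Lacker \cite{Lacker2023} obtained the sharp order by entropy methods. Rates for the values of centralized control problems without reflection are given in \cite{CDJS2023,DDJ2024}.

For reflected equations, Sznitman \cite{Sznitman1984} proved propagation of chaos and studied Gaussian fluctuations in the Brownian case. Strong rates were obtained by Adams et al.\ \cite{Adams2022} in convex domains, and by Hinds, Sharma and Tretyakov \cite{HST2024}, who reach the strong order $N^{-1/2}$ in smooth nonconvex domains. Jarni, Missaoui and Ouknine \cite{Jarni2024} proved propagation of chaos in the presence of jumps. For expected costs, strong estimates yield at best $N^{-1/2}$. To our knowledge, the true order for reflected equations with jumps has not been identified.

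The difficulty is that the Skorokhod map is not differentiable. Its directional derivative is nonlinear when the input has two equal minima \cite{MandelbaumMassey1995}. If two minima are almost equal, a centred perturbation of the drift can change which of them is lower, and this creates a bias. The accuracy of the mean-field model therefore depends on how well the noise separates competing minima. We show that this can be read off from $\Psi=\operatorname{Re}\psi$, the real part of the L\'evy exponent.

Our results concern the half-line, additive square-integrable L\'evy noise, bounded smooth data, and particles that use independent copies of one control. We call a control \emph{scheduled} if it is chosen independently of the noise. The drift may still depend on the current state, so smooth feedback rules are covered.

First, for every such noise and every scheduled control, the error in the cost is $O(\Theta_N)$, where
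\begin{equation}\label{eq:rate}
\Theta_N=\int_{\R}\frac{d\xi}{N(1+\Psi(\xi))^2+\xi^2}
\end{equation}
(Theorem \ref{thm:upper}). No scaling, symmetry or absolute continuity of the L\'evy measure is assumed.

Second, for every symmetric noise there is one fixed model whose error is of exact order $\Theta_N$ (Theorem \ref{thm:lower}). Hence, for symmetric noise and scheduled controls, the rate $1/N$ holds for all data if and only if $\int(1+\Psi)^{-2}<\infty$. The following table evaluates \eqref{eq:rate} in the standard cases.
\begin{center}
\begin{tabular}{lll}
\hline
Noise & Order of $\Psi$ at infinity & Order of $\Theta_N$\\
\hline
Brownian part present & $\xi^2$ & $N^{-1}$\\
Tempered stable, $\alpha>1/2$ & $|\xi|^\alpha$ & $N^{-1}$\\
Tempered stable, $\alpha=1/2$ & $|\xi|^{1/2}$ & $N^{-1}\log N$\\
Tempered stable, $\alpha<1/2$ & $|\xi|^\alpha$ & $N^{-1/(2-2\alpha)}$\\
Variance gamma & $\log|\xi|$ & $N^{-1/2}/\log N$\\
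Compound Poisson & bounded & $N^{-1/2}$\\
\hline
\end{tabular}
\end{center}

Third, we consider all adapted relaxed controls, as in \cite{LuWang2026}. A controller who observes the noise can wait for two nearly equal minima and then push the state away from the boundary, so more noise is needed. For completely monotone jumps and costs that vanish at the terminal time, the error is uniformly $O(1/N)$ if $\int(1+\Psi)^{-1}<\infty$. For symmetric noise of this type, the uniform bound fails otherwise (Theorem \ref{thm:adapted}). The critical stable index thus moves from $1/2$ to $1$.

Finally, for scheduled controls the fluctuations are asymptotically centred Gaussian unless the noise is a compound Poisson process with drift. For each noise of the latter type this conclusion fails in some model (Theorem \ref{thm:clt}).

The main new estimate is Proposition \ref{prop:ties}, which bounds the expected effect of competing minima under an arbitrary time-dependent smooth drift. Its proof resamples the noise between two minima, in the spirit of the isolation lemma of \cite{MVV1987}. It also uses a concentration inequality of Esseen's type \cite{Esseen1968} for the unreflected flow, which we derive from Schonbek's Fourier splitting \cite{Schonbek1985} and Nash's duality argument \cite{Nash1958}. The first-order term of our expansion, which restarts at the last visit to zero, is familiar for reflected diffusions \cite{DeuschelZambotti2005}. The lower bounds use Spitzer's identity \cite{Spitzer1956}. The integral that appears in the adapted case is related to Vigon's criterion for abrupt L\'evy processes \cite{Vigon2003}.

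Section 2 describes the model and the assumptions. Section 3 begins with an expansion of the reflected state and then proves the four results in the order above. The classical facts that we quote are stated in the appendix.

\section{Preliminaries and Problem Formulation}

Fix $T>0$ and a compact metric space $A$ of actions. We write $x^-=\max(-x,0)$ and $\|\varphi\|_{C^k}=\max_{j\le k}\sup|\varphi^{(j)}|$. For a finite signed measure $\eta$ on $\Rp$, let
\[
\|\eta\|_{-k}=\sup\{\la\eta,\varphi\ra:\|\varphi\|_{C^k}\le1\},\qquad k=1,2 .
\]

\subsection{The Skorokhod Reflection Problem}

Let $Y$ be a c\`adl\`ag path with $Y_0\ge0$. Its Skorokhod solution $(X,K)$ is given by $K_t=\sup_{s\le t}Y_s^-$ and $X=Y+K$. For $s\le t$,
\begin{equation}\label{eq:sk}
X_t=\max\Big\{Y_t,\sup_{r\le t}(Y_t-Y_r)\Big\},\qquad
K_t-K_s=\sup_{s\le r\le t}(X_s+Y_r-Y_s)^- .
\end{equation}

\begin{lemma}[Comparison]\label{lem:sk}
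Let $(X,K)$ and $(X',K')$ correspond to inputs $Y$ and $Y'$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $Y'-Y$ is nonnegative and nondecreasing, then $X'\ge X$ and $K-K'$ is nondecreasing.
\item If $Y'-Y=\int_0^\cdot v_s\,ds$, then $|X'_t-X_t|$ and the total variation of $K'-K$ on $[0,t]$ are both at most $\int_0^t|v_s|\,ds$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) and the first bound in (ii) follow from \eqref{eq:sk}. For the second bound, pass from $Y$ to $Y+\int v^+$ and then to $Y'$. In each step the change in the reflecting process is monotone by (i), and it is bounded by the uniform distance between the inputs.
\end{proof}

\subsection{Jump Noise and the Rate Function}

Let $L$ be a real L\'evy process with Gaussian coefficient $\sigma$ and L\'evy measure $\nu$. Write $\E e^{i\xi L_t}=e^{-t\psi(\xi)}$ and
\[
\Psi(\xi)=\operatorname{Re}\psi(\xi)=\frac{\sigma^2\xi^2}{2}+\int(1-\cos\xi z)\,\nu(dz).
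\]
We say that $L$ has \emph{completely monotone jumps} if, on each half-line, $\nu$ has a density that is a completely monotone function of $|z|$. The zero density is allowed. This class contains Brownian motion and the hyperexponential, variance gamma and tempered stable processes.

For $\eps>0$ put
\[
\Theta(\eps)=\int_\R\frac{\eps^2\,d\xi}{(1+\Psi(\xi))^2+\eps^2\xi^2},
\]
so that $\Theta_N=\Theta(N^{-1/2})$. Directly from the definition,
\begin{equation}\label{eq:theta}
\Theta_1N^{-1}\le\Theta_N\le\pi N^{-1/2},\qquad
\Theta(\lambda\eps)\le(1+\lambda^2)\Theta(\eps)\quad(\lambda>0).
\end{equation}
Moreover, $N\Theta_N$ increases to $\int(1+\Psi)^{-2}$.

\subsection{Basic Assumptions}

\begin{definition}[Smooth functional]
A function $H:\R\times\cP(\Rp)\to\R$ is $M$-smooth if $\|H(\cdot,\mu)\|_{C^2}\le M$ and there is a measurable function $\dot H(x,\mu,y)$ with $\|\dot H(x,\mu,\cdot)\|_{C^2}\le M$ such that, for all $x,x',\mu,\mu'$,
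\begin{multline}\label{eq:smooth}
\big|H(x',\mu')-H(x,\mu)-\partial_xH(x,\mu)(x'-x)-\la\mu'-\mu,\dot H(x,\mu,\cdot)\ra\big|\\
\le M\big(|x'-x|^2+\|\mu'-\mu\|_{-1}^2\big).
\end{multline}
\end{definition}

Such a function is Lipschitz in $x$, and in $\mu$ for $\|\cdot\|_{-1}$. A typical example is $H(x,\mu)=H_0(x,\int H_1(x,y)\mu(dy))$ with $H_0,H_1\in C_b^2$.

\begin{assumption}[Noise and initial law]\label{A1}
We have $\E L_1^2<\infty$, and the initial law $\mu_0\in\cP(\Rp)$ has a finite second moment.
\end{assumption}

\begin{assumption}[Drift and costs]\label{A2}
The functions $b(t,x,\mu,a)$, $f(t,x,\mu,a)$, $c(t,\mu)$ and $g(x,\mu)$ are $M$-smooth for each $(t,a)\in[0,T]\times A$. They and their derivatives are jointly measurable, and $c$ is $M$-Lipschitz in $t$.
\end{assumption}

We call $(b,f,c,g)$ the \emph{data}. The state is zero whenever the reflecting process increases, so nothing is lost by omitting $x$ from $c$.

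\subsection{Relaxed Controls and Scheduled Controls}

\begin{definition}[Admissible controls]
A relaxed control consists of a filtered probability space satisfying the usual conditions, an $\cF_0$-measurable variable $X_0$ with law $\mu_0$, an $\{\cF_t\}$-L\'evy process $L$ with exponent $\psi$, and a predictable $\cP(A)$-valued process $q$. It is scheduled if $(X_0,q)$ is independent of $L$. The two classes are denoted by $\cR$ and $\cS$.
\end{definition}

We refer to a control simply as $q$. Strict controls are those with values in the Dirac masses. An action may label a smooth feedback rule, which is then absorbed into $b$ and $f$.

The state $(X,K)$ is the Skorokhod solution of
\begin{equation}\label{eq:mkv}
X_t=X_0+\int_0^t\!\int_A b(s,X_s,\mu_s,a)\,q_s(da)\,ds+L_t+K_t,\qquad \mu_t=\cL_{X_t},
\end{equation}
and the cost is
\[
J(q)=\E\Big[\int_0^T\!\!\int_A f(t,X_t,\mu_t,a)\,q_t(da)\,dt+\int_0^Tc(t,\mu_t)\,dK_t+g(X_T,\mu_T)\Big].
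\]
This is the problem of \cite{LuWang2026} with additive noise and a possibly random initial state.

\subsection{The Particle System}

Let $N\ge2$, and let $Z^i=(X_0^i,L^i,q^i)$ be independent copies of $(X_0,L,q)$. The particles are the Skorokhod solutions of
\begin{equation}\label{eq:ps}
X^i_t=X^i_0+\int_0^t\!\int_A b(s,X^i_s,\mu^N_s,a)\,q^i_s(da)\,ds+L^i_t+K^i_t,\qquad
\mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.
\end{equation}
By exchangeability, the average cost per particle is
\[
J^N(q)=\E\Big[\int_0^T\!\!\int_A f(t,X^1_t,\mu^N_t,a)\,q^1_t(da)\,dt+\int_0^Tc(t,\mu^N_t)\,dK^1_t+g(X^1_T,\mu^N_T)\Big].
\]
Lemma \ref{lem:sk}(ii) and Picard iteration show that \eqref{eq:mkv} and \eqref{eq:ps} have unique solutions. We denote by $(\bar X^i,\bar K^i)$ the solution of \eqref{eq:mkv} driven by $Z^i$, and by $\bar\mu^N_t$ the empirical measure of the variables $\bar X^i_t$.

\section{Main Results and Proofs}

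Assumptions \ref{A1} and \ref{A2} are in force throughout. The letter $C$, and the constants in $O(\cdot)$, may depend on $M$, $T$, $\mu_0$ and the law of $L$. They do not depend on $N$, on the control, or on the data in any other way. We first reduce the error to a quantity that involves a single limiting particle.

\begin{lemma}[Coupling estimates]\label{lem:coupling}
Let $q\in\cR$. Replace $Z^1$ by an independent copy $\widetilde Z^1$, and let $\widetilde\mu^N$ be the empirical measure of the resulting particle system. Then
\begin{equation}\label{eq:resample}
\sup_t\|\mu^N_t-\widetilde\mu^N_t\|_{-1}\le C/N .
\end{equation}
Moreover, there is a function $e_N>0$ of $(\widetilde Z^1,Z^2,\dots,Z^N)$ such that $\E e_N^2\le C/N$ and, for every $i$,
\begin{equation}\label{eq:strong}
\sup_t|X^i_t-\bar X^i_t|+\sup_t\|\mu^N_t-\mu_t\|_{-1}+\int_0^T|d(K^i-\bar K^i)|\le Ce_N .
\end{equation}
\end{lemma}

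\begin{proof}
Put $\bar e=\sup_t\|\bar\mu^N_t-\mu_t\|_{-1}$. We estimate it by Lemma \ref{lem:bracket}, applied to the functions $X\mapsto\varphi(X_t)$ with $t\le T$ and $\|\varphi\|_{C^1}\le1$. A countable subfamily gives the same supremum.

Let $0<\eps\le1$ and cut $[0,1/\eps]$ at the points $(1+\eps)^j-1$. Consider the functions that are constant on these cells, take values in $\eps\mathbb Z\cap[-1,1]$, and vanish beyond $1/\eps$. There are at most $\exp(C\eps^{-1}\log^2(3/\eps))$ of them, and every $\varphi$ is within $2\eps(1+x)$ of one of them, say $\varphi_0$. Next cut $[0,T]$ into at most $C\eps^{-2}$ intervals $[s,s']$ of length at most $\eps^2$. For $t\in[s,s']$,
\[
|\varphi(X_t)-\varphi_0(X_s)|\le2\eps(1+X_s)+\sup_{s\le r\le s'}|X_r-X_s| .
\]
By \eqref{eq:sk} and Doob's inequality, the right side has $L^2$ norm at most $C\eps$. The bracketing integral is therefore bounded, and $\E\bar e\le CN^{-1/2}$. Changing one sample changes $\bar e$ by at most $2/N$, so the Efron--Stein inequality gives $\E\bar e^2\le C/N$. Let $e_N$ be $2/N$ plus the value of $\bar e$ computed with $\widetilde Z^1$ in place of $Z^1$. Then $\bar e\le e_N$.

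We have $\|\mu^N_t-\mu_t\|_{-1}\le\bar e+\max_j|X^j_t-\bar X^j_t|$. Lemma \ref{lem:sk}(ii) and Gronwall's lemma now give \eqref{eq:strong}. In the same way, \eqref{eq:resample} follows from
$\|\mu^N_t-\widetilde\mu^N_t\|_{-1}\le2/N+\max_{j\ge2}|X^j_t-\widetilde X^j_t|$.
\end{proof}

The next two lemmas are pathwise. Let $(X,K)$ solve \eqref{eq:mkv}, and set
\[
Y=X-K,\qquad \beta(t,x)=\int_Ab(t,x,\mu_t,a)\,q_t(da).
\]
Let $\phi_{s,t}$ be the unreflected flow,
\[
\phi_{s,t}(x)=x+\int_s^t\beta(r,\phi_{s,r}(x))\,dr+L_t-L_s .
\]
It is an increasing bijection of $\R$, and both it and its inverse are $e^{MT}$-Lipschitz. Put $x_0=X_0$ and $x_s=(\Delta L_s)^+$ for $s>0$, and note that $x_s\le X_s$. For $0\le s\le t$, define
\[
F_t(s)=\phi_{s,t}(x_s),\qquad d_t(s)=X_s-x_s+K_t-K_s\ge0 .
\]
Equivalently,
\begin{equation}\label{eq:d}
d_t(0)=K_t,\qquad d_t(s)=\min(Y_s,Y_{s-})+K_t\quad(0<s\le t).
\end{equation}

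\begin{lemma}[The state as a maximum]\label{lem:max}
The function $F_t$ is upper semicontinuous on $[0,t]$, we have $X_t=\max_{s\le t}F_t(s)$, and
\begin{equation}\label{eq:Fd}
e^{-MT}d_t(s)\le X_t-F_t(s)\le e^{MT}d_t(s).
\end{equation}
If $\beta$ does not depend on $x$, then $X_t-F_t(s)=d_t(s)$.
\end{lemma}

\begin{proof}
By the flow property, the right and left limits of $F_t$ at $s$ are $\phi_{s,t}(0)$ and $\phi_{s,t}(\Delta L_s)$. Both are at most $F_t(s)$.

The difference $D_r=X_r-\phi_{s,r}(x_s)$ satisfies $dD_r=\ell_rD_r\,dr+dK_r$, where $\ell_r$ is a difference quotient of $\beta(r,\cdot)$ and $|\ell_r|\le M$. Hence
\[
D_t=e^{\int_s^t\ell}(X_s-x_s)+\int_{(s,t]}e^{\int_r^t\ell}\,dK_r .
\]
This proves \eqref{eq:Fd} and the last assertion. Finally, \eqref{eq:d} and $K_t=\sup_{s\le t}Y_s^-$ show that $d_t$ vanishes somewhere.
\end{proof}

Let $\tau_t$ be the last maximizer of $F_t$. Put $G_{r,t}=\exp\int_r^t\partial_x\beta(u,X_u)\,du$ and
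\begin{equation}\label{eq:R}
R_t(\eps)=\max_{0\le s\le t}\big\{F_t(s)-X_t+\eps|s-\tau_t|\big\}\ge0 .
\end{equation}
This quantity measures what a perturbation of the drift of size $\eps$ can gain by moving the maximizer.

\begin{lemma}[Expansion of the reflected state]\label{lem:expand}
Let $h$ be a measurable function of time with $|h|\le\eps$. Let $X^h$ be the reflected solution with drift $\beta(r,\cdot)+h_r$ and the same $X_0$ and $L$. Then
\[
\Big|X^h_t-X_t-\int_{\tau_t}^tG_{r,t}h_r\,dr\Big|\le C\eps^2+R_t(e^{MT}\eps).
\]
\end{lemma}

\begin{proof}
Define $\phi^h$ and $F^h$ from the perturbed drift. Lemma \ref{lem:max} applies to them, so $X^h_t=\max F^h_t$. The two flows differ by at most $C\eps$, and
\[
F^h_t(s)-F_t(s)=\int_s^t\exp\Big(\int_r^t\ell_u\,du\Big)h_r\,dr ,
\]
where $\ell_u$ is the difference quotient of $\beta(u,\cdot)$ between $\phi_{s,u}(x_s)$ and $\phi^h_{s,u}(x_s)$.

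Suppose that $s$ maximizes $F_t$ or $F^h_t$. Then $X_t-F_t(s)\le C\eps$. Since $d_u(s)\le d_t(s)$ for $s\le u\le t$, \eqref{eq:Fd} shows that both of the points above lie within $C\eps$ of $X_u$. Thus $|\ell_u-\partial_x\beta(u,X_u)|\le C\eps$, and
\[
F^h_t(s)=F_t(s)+\int_s^tG_{r,t}h_r\,dr+O(\eps^2).
\]
Taking $s=\tau_t$ gives the required lower bound for $X^h_t$. Taking a maximizer of $F^h_t$, and using $|G_{r,t}h_r|\le e^{MT}\eps$, gives the upper bound.
\end{proof}

In statements about the particle system, $d_t$, $\tau_t$, $G_{r,t}$ and $R_t$ refer to $\bar X^1$. They are functions of $Z^1$, and hence independent of $e_N$. We write $\E_1$ for expectation with $Z^1$ held fixed, and we put
\[
\eta^N_t=\mu^N_t-\mu_t,\qquad \eta_t=\E\eta^N_t=\cL_{X^1_t}-\mu_t .
\]

\begin{lemma}[Reduction of the weak error]\label{lem:reduce}
There is a constant $C_0$ such that the following holds for all $q\in\cR$. Put
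\[
\rho(t)=N^{-1}+\E R_t(C_0e_N),\qquad \bar\rho(t)=\rho(t)+\int_0^T\rho(s)\,ds .
\]
Then $\|\eta_t\|_{-2}\le C\bar\rho(t)$, and
\begin{equation}\label{eq:reduce}
|J^N(q)-J(q)|\le C\int_0^Tt^{-1/2}\rho(t)\,dt+C\rho(T).
\end{equation}
The last term can be omitted if $g=0$ and $c(T,\cdot)=0$.
\end{lemma}

\begin{proof}
Let $D_t=X^1_t-\bar X^1_t$. If $\varphi$ is a test function depending only on $Z^1$, then \eqref{eq:resample} gives
\begin{equation}\label{eq:cond}
\E_1\la\eta^N_t,\varphi\ra=\la\eta_t,\varphi\ra+O(\|\varphi\|_{C^1}/N).
\end{equation}
Together with \eqref{eq:smooth} and \eqref{eq:strong}, this shows that every $M$-smooth $H$ satisfies
\begin{equation}\label{eq:H}
\big|\E_1H(X^1_t,\mu^N_t)-H(\bar X^1_t,\mu_t)\big|\le C\big(|\E_1D_t|+\|\eta_t\|_{-2}+N^{-1}\big).
\end{equation}
The first term on the right is absent if $H$ does not depend on $x$. The second is absent if $H$ does not depend on $\mu$.

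We first estimate the state. The path $X^1$ is the path $X^h$ of Lemma \ref{lem:expand} for
\[
h_r=\int_A\big[b(r,X^1_r,\mu^N_r,a)-b(r,X^1_r,\mu_r,a)\big]q^1_r(da),\qquad |h_r|\le Ce_N .
\]
Expanding both terms at $(\bar X^1_r,\mu_r)$ gives
\[
h_r=\la\eta^N_r,\gamma_r\ra+O(e_N^2),\qquad
\gamma_r=\int_A\dot b(r,\bar X^1_r,\mu_r,a,\cdot)\,q^1_r(da).
\]
Hence, for a suitable $C_0$,
\begin{equation}\label{eq:lin}
\E\Big|D_t-\int_{\tau_t}^tG_{r,t}\la\eta^N_r,\gamma_r\ra\,dr\Big|\le C\rho(t).
\end{equation}
From \eqref{eq:cond}, \eqref{eq:H} and \eqref{eq:lin} we obtain
\[
\E|\E_1D_t|\le C\int_0^t\|\eta_r\|_{-2}\,dr+C\rho(t),\qquad
\|\eta_t\|_{-2}\le C\,\E|\E_1D_t|+C/N .
\]
By Gronwall's lemma, both quantities are at most $C\bar\rho(t)$. Now \eqref{eq:H} bounds the errors in the running and terminal costs by $C\int_0^T\rho$ and $C\bar\rho(T)$, respectively. Subtracting the two state equations and applying \eqref{eq:H} to $b$, we also get
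\begin{equation}\label{eq:K}
|\E(K^1_t-\bar K^1_t)|\le C\bar\rho(t).
\end{equation}

For the reflecting cost we need some time regularity. Let $k_t=\E K_t$ and $\bar c(t)=c(t,\mu_t)$. Compare $Y$ with $L_t-Mt$ by Lemma \ref{lem:sk}(i), and use \eqref{eq:spitzer}. This gives
\[
dk_t\le t^{-1}\E(L_t-Mt)^-\,dt\le Ct^{-1/2}\,dt .
\]
For $s\le t$ we have $\|\mu_t-\mu_s\|_{-1}^2\le\E|X_t-X_s|^2\le C(t-s)$. Taylor's formula at $X_s$ then gives $\|\mu_t-\mu_s\|_{-2}\le C(t-s)+k_t-k_s$. By \eqref{eq:smooth}, the function $\bar c$ is absolutely continuous with $|\bar c'(t)|\le Ct^{-1/2}$.

Put $\theta_t=c(t,\mu^N_t)-\bar c(t)$. The error in the reflecting cost is
\[
\E\int_0^T\theta_t\,d(K^1-\bar K^1)_t+\E\int_0^T\theta_t\,d\bar K^1_t+\E\int_0^T\bar c(t)\,d(K^1-\bar K^1)_t .
\]
The first term is $O(1/N)$ by \eqref{eq:strong}. The second is bounded by $C\int\bar\rho\,dk$, because $|\E_1\theta_t|\le C\bar\rho(t)$. By integration by parts and \eqref{eq:K}, the third is bounded by
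$C|\bar c(T)|\bar\rho(T)+C\int_0^Tt^{-1/2}\bar\rho(t)\,dt$. Adding the estimates proves the lemma.
\end{proof}

\subsection{The Error Bound for Scheduled Controls}

We now bound $\E R_t(\eps)$. The first step shows that a Lipschitz drift does not undo the spreading produced by the noise.

\begin{lemma}[Concentration of the flow]\label{lem:conc}
Suppose that $\beta$ is deterministic. For $0\le u<v\le T$, $m=v-u$, $x,y\in\R$ and $\delta>0$,
\[
\Prob\big(|\phi_{u,v}(x)-y|\le\delta\big)\le C\delta\int_\R\frac{e^{-\delta|\xi|}}{(1+m\Psi(\xi))^3}\,d\xi .
\]
\end{lemma}

\begin{proof}
Put $\lambda(d\xi)=\frac\delta2e^{-\delta|\xi|}d\xi$ and
$\omega(z)=\int e^{i\xi z}\lambda(d\xi)=(1+z^2/\delta^2)^{-1}$. Note that $|z\omega'(z)|\le2\omega(z)$. Let $U_r=\phi_{u,u+r}(x)$, let $\chi_r$ be its characteristic function, and let $U'$ be an independent copy of $U$. Define
\[
n(r)=\E\,\omega(U_r-U'_r)=\int|\chi_r|^2\,d\lambda .
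\]
The process $U-U'$ has drift bounded by $M|U-U'|$ and L\'evy noise with exponent $2\Psi$. By It\^o's formula, for almost every $r$,
\[
n'(r)\le2Mn(r)-2\int\Psi|\chi_r|^2\,d\lambda .
\]
Since $|\chi_r|\le1$, it follows that
\[
\frac{d}{dr}\big(r^3e^{-2Mr}n(r)\big)\le e^{-2Mr}\int(3r^2-2r^3\Psi)|\chi_r|^2\,d\lambda\le\int3r^2\1_{\{2r\Psi\le3\}}\,d\lambda .
\]
Integrating in $r$ yields
\begin{equation}\label{eq:L2}
\int|\chi_{m/2}|^2\,d\lambda\le C\int(1+m\Psi)^{-3}\,d\lambda .
\end{equation}

Next let $V=\phi_{u+m/2,v}^{-1}(y)$, which is independent of $U_{m/2}$. Almost surely, $V$ is the value at time $m/2$ of the solution of
\[
V_r=y-\int_0^r\beta(v-s,V_s)\,ds-(L_v-L_{(v-r)-}).
\]
The noise in this equation has the law of $-L$, so the characteristic function of $V$ also satisfies \eqref{eq:L2}. The probability in the statement is at most
\[
\Prob\big(|U_{m/2}-V|\le e^{MT}\delta\big)\le C\,\E\,\omega(U_{m/2}-V).
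\]
The Cauchy--Schwarz inequality in $L^2(\lambda)$ finishes the proof.
\end{proof}

\begin{proposition}[Competing maximizers]\label{prop:ties}
If $q\in\cS$, then $\E R_t(\eps)\le C\Theta(\eps)$ for all $t\le T$ and $\eps>0$.
\end{proposition}

\begin{proof}
After conditioning on $(X_0,q)$, we may assume that $X_0$ and $\beta$ are deterministic. Fix $t>0$, and write $F=F_t$ and $\tau=\tau_t$. For each $m\in\{t2^{-j}:j\ge2\}$, divide $[0,t]$ into intervals $I=[u,v]$ of length $m$. Let $S_I'$ and $S_I''$ be the maxima of $F$ on $[0,u]$ and on $[v,t]$. Let $\tau_I'$ and $\tau_I''$ be the last points at which they are attained, and put
\[
E_I=\{\tau'_I\ge u-4m,\ \tau''_I\le v+4m\}.
\]
If $\tau\le u$ then $\tau=\tau_I'$, and if $\tau\ge v$ then $\tau=\tau_I''$. So $E_I$ implies $\tau\in[u-4m,v+4m]$. For each $m$, therefore,
\begin{equation}\label{eq:overlap}
\sum_{|I|=m}\1_{E_I}\le10 .
\end{equation}

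We claim that
\begin{equation}\label{eq:cover}
R_t(\eps)\le\sum_m4\eps m\sum_{|I|=m}\1_{E_I}\1_{\{|S_I'-S_I''|\le4\eps m\}} .
\end{equation}
Let $s^*$ attain the maximum in \eqref{eq:R}. If $s^*=\tau$, then $R_t(\eps)=0$. Otherwise choose $m$ with $2m<|s^*-\tau|\le4m$, and choose an interval $I$ of length $m$ strictly between $s^*$ and $\tau$. Since $R_t(\eps)\ge0$ and $F(s^*)\le X_t$, both $R_t(\eps)$ and $X_t-F(s^*)$ are at most $4\eps m$. In particular, $|S_I'-S_I''|\le4\eps m$. If $s^*>\tau$, the choice of $s^*$ gives $F(s)<F(s^*)$ for all $s>s^*$. Hence $\tau_I''\le s^*$ and $\tau_I'=\tau$. If $s^*<\tau$, we similarly get $\tau_I'\ge s^*$ and $\tau_I''=\tau$. In both cases $E_I$ occurs, which proves \eqref{eq:cover}.

We next show that $E_I$ does not depend on the noise inside $I$. For $s\le u$ we have $F(s)=\phi_{u,t}(F_u(s))$, and $\phi_{u,t}$ is strictly increasing. Thus
\[
\tau_I'=\tau_u,\qquad S_I'=\phi_{v,t}\big(\phi_{u,v}(X_u)\big).
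\]
The variables $\tau_u$ and $X_u$ are determined by the noise up to time $u$. Since $\Delta L_v=0$ almost surely, $\tau_I''$, $S_I''$ and $\phi_{v,t}$ are determined by the increments after $v$. The inequality $|S_I'-S_I''|\le4\eps m$ forces
\[
\big|\phi_{u,v}(X_u)-\phi_{v,t}^{-1}(S_I'')\big|\le4e^{MT}\eps m .
\]
Condition on the increments outside $I$ and apply Lemma \ref{lem:conc}. We obtain
\[
\Prob\big(E_I,\ |S_I'-S_I''|\le4\eps m\big)\le C\,\Prob(E_I)\,\eps m\int_\R\frac{d\xi}{\big(1+m(\Psi(\xi)+\eps|\xi|)\big)^3}.
\]
For $z\ge0$, the dyadic sum $\sum_mm^2(1+mz)^{-3}$ is at most $C(1+z)^{-2}$. Hence \eqref{eq:overlap} and \eqref{eq:cover} give
\[
\E R_t(\eps)\le C\eps^2\int_\R\frac{d\xi}{(1+\Psi(\xi)+\eps|\xi|)^2}\le C\Theta(\eps). \qedhere
\]
\end{proof}

\begin{theorem}[Error bound for scheduled controls]\label{thm:upper}
Under Assumptions \ref{A1} and \ref{A2}, for every $q\in\cS$ and $N\ge2$,
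\[
\sup_{t\le T}\|\cL_{X^1_t}-\mu_t\|_{-2}+|J^N(q)-J(q)|\le C\int_\R\frac{d\xi}{N(1+\Psi(\xi))^2+\xi^2}.
\]
In particular, the error is $O(1/N)$ whenever $\int(1+\Psi)^{-2}<\infty$.
\end{theorem}

\begin{proof}
Since $e_N$ is independent of $Z^1$, Proposition \ref{prop:ties} and \eqref{eq:theta} give
\[
\rho(t)\le N^{-1}+C\,\E\,\Theta(C_0e_N)\le C(1+N\E e_N^2)\Theta_N\le C\Theta_N .
\]
Now apply Lemma \ref{lem:reduce}.
\end{proof}

\subsection{Sharpness of the Rate}

The same quantity $R_t$ also bounds the error from below. We allow adapted controls here, because they will be needed in the next subsection.

\begin{proposition}[A model with positive bias]\label{prop:model}
Let $\E L_1^2<\infty$ and $A=[-a_0,a_0]$. There are a two-point law $\mu_0$ and positive constants $M,\kappa_0,N_0$ with the following property. Let $(a_t)$ be any $A$-valued process that is predictable for the filtration of $L$, and put $q_t=\delta_{a_t}$ and $W_t=L_t+\int_0^ta_s\,ds$. Then there are data satisfying Assumption \ref{A2}, with $g=0$, $c(t,\mu)=T-t$ and $b$ independent of $x$, for which $Y=X_0+W$ and
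\[
J^N(q)-J(q)\ge\int_0^T\E R_t(\kappa_0N^{-1/2})\,dt,\qquad N\ge N_0 .
\]
\end{proposition}

\begin{proof}
Choose $B>0$ such that $p_0=\Prob(\sup_{t\le T}|L_t|+a_0T\le B/4)>0$, and let $\mu_0=\frac12(\delta_0+\delta_B)$. Let $X$ be the reflection of $X_0+W$, and let $\varphi=\arctan$. For a constant $0<\kappa\le1/(2T)$ to be chosen, define
\[
h(t,\mu)=\kappa\big(\la\mu,\varphi\ra-\E\varphi(X_t)\big),\qquad b(t,x,\mu,a)=a+h(t,\mu).
\]
Then $X$ solves \eqref{eq:mkv}. Write $h_t=h(t,\mu^N_t)$.

We first find $\kappa_0>0$ such that, with $\eps=\kappa_0N^{-1/2}$ and $N$ large,
\begin{equation}\label{eq:fluct}
\E_1\Big(\pm\int_Ih_t\,dt\Big)^+\ge\eps|I|
\end{equation}
for both signs, all intervals $I\subset[0,T]$, and all values of $Z^1$. Put $\zeta_t=\la\bar\mu^N_t-\mu_t,\varphi\ra$. By Lemma \ref{lem:sk}(ii), $|h_t-\kappa\zeta_t|\le\kappa\int_0^T|h|$. Since $\kappa T\le1/2$, this gives
\begin{equation}\label{eq:hzeta}
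|h_t-\kappa\zeta_t|\le2\kappa^2\int_0^T|\zeta_s|\,ds .
\end{equation}
Write $|I|^{-1}\int_I\zeta=N^{-1}\sum_iU_i$, where $U_i$ is a centred function of $Z^i$ bounded by $2$. The reflected path is monotone in $X_0$. With probability at least $p_0$, the path started at $0$ stays below $B/2$ while the path started at $B$ stays above $3B/4$. Hence
\[
\E[U_i\mid X^i_0=B]-\E[U_i\mid X^i_0=0]\ge p_0\big(\varphi(3B/4)-\varphi(B/2)\big)>0 .
\]
So the variance of $U_i$ is bounded below, uniformly in $I$ and $(a_t)$. The centred sum $\Sigma=\sum_{i\ge2}U_i$ therefore satisfies
\[
\E(\pm\Sigma)^+=\tfrac12\E|\Sigma|\ge\tfrac12(\E\Sigma^2)^{3/2}(\E\Sigma^4)^{-1/2}\ge\kappa_1N^{1/2},
\]
where $\kappa_1>0$ does not depend on $\kappa$. Also $\E_1|\zeta_s|\le4N^{-1/2}$. By \eqref{eq:hzeta}, the left side of \eqref{eq:fluct} is at least
\[
|I|\big(\kappa\kappa_1N^{-1/2}-2\kappa N^{-1}-8T\kappa^2N^{-1/2}\big).
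\]
Fixing $\kappa$ small proves \eqref{eq:fluct} with $\kappa_0=\kappa\kappa_1/2$.

By \eqref{eq:d},
\begin{equation}\label{eq:S}
K^1_t-\bar K^1_t=-\int_0^{\tau_t}h_r\,dr+S_t,\qquad
S_t=\max_{s\le t}\Big\{-d_t(s)-\int_{\tau_t}^sh_r\,dr\Big\}\ge0 .
\end{equation}
For each $s$ we have $S_t\ge(-\int_{\tau_t}^sh)^+-d_t(s)$. Apply $\E_1$, use \eqref{eq:fluct}, and maximize over $s$. Since $d_t=X_t-F_t$ in this model, we get
\begin{equation}\label{eq:SR}
\E_1S_t\ge R_t(\eps).
\end{equation}

It remains to choose a running cost that cancels the linear term. Let
\[
f(t,x,\mu,a)=p(t)h(t,\mu)+\Lambda h(t,\mu)^2,\qquad p(r)=\int_0^T\Prob(\tau_t>r)\,dt .
\]
By \eqref{eq:cond}, $\E[h_r\1_{\{\tau_t>r\}}]=\Prob(\tau_t>r)\E h_r+O(1/N)$. Since $\int_0^T(T-t)\,dK_t=\int_0^TK_t\,dt$, \eqref{eq:S} gives
\[
J^N(q)-J(q)=\int_0^T\E S_t\,dt+\Lambda\int_0^T\E h_t^2\,dt+O(1/N),
\]
where the last term does not depend on $\Lambda$. By \eqref{eq:fluct}, $\int_0^T\E h_t^2\,dt\ge T\kappa_0^2/N$. So a large fixed $\Lambda$ absorbs the last term, and \eqref{eq:SR} gives the claim. None of the constants depends on $(a_t)$, so one value of $M$ serves for all of these data.
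\end{proof}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $L$ be symmetric with $\E L_1^2<\infty$. There are an initial law and data satisfying Assumptions \ref{A1} and \ref{A2}, and a constant strict control $q$, all independent of $N$, such that for all large $N$,
\[
C^{-1}\Theta_N\le J^N(q)-J(q)\le C\Theta_N .
\]
Consequently, for symmetric noise, the error is $O(1/N)$ for all initial laws, data and scheduled controls if and only if $\int(1+\Psi)^{-2}<\infty$.
\end{theorem}

\begin{proof}
Use Proposition \ref{prop:model} with a constant control, so that $W$ is a L\'evy process. In \eqref{eq:R}, bound $|s-\tau_t|$ from below by $s-\tau_t$ and by $\tau_t-s$, and add the two resulting inequalities. On $\{X_0=0\}$ this gives
\[
2R_t(\eps)\ge\sup_{s\le t}(\eps s-W_s)+\sup_{s\le t}(-\eps s-W_s)-2\sup_{s\le t}(-W_s).
\]
By \eqref{eq:spitzer},
\begin{equation}\label{eq:tent}
\E R_t(\eps)\ge\frac14\int_0^t\E(\eps s-|W_s|)^+\,\frac{ds}{s}.
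\end{equation}
Now take the control $0$, so that $W=L$. By symmetry and Fourier inversion,
\begin{equation}\label{eq:fejer}
\E(\delta-|L_s|)^+=\frac1\pi\int_\R\frac{1-\cos\delta\xi}{\xi^2}e^{-s\Psi(\xi)}\,d\xi
\ge C^{-1}\delta^2\int_\R\1_{\{s\Psi(\xi)+\delta|\xi|\le1\}}\,d\xi .
\end{equation}
Insert this in \eqref{eq:tent} with $\delta=\eps s$, and integrate in $s$. For $t\ge T/2$,
\[
\E R_t(\eps)\ge C^{-1}\eps^2\int_\R\min\Big\{t,\frac1{\Psi(\xi)+\eps|\xi|}\Big\}^2d\xi\ge C^{-1}\Theta(\eps).
\]
The lower bound follows from Proposition \ref{prop:model} and \eqref{eq:theta}. The upper bound is Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}
The exponent $1/(2-2\alpha)$ is also sharp for skewed and one-sided tempered stable noise with $\alpha<1/2$. Choose the constant control so that $W$ is the sum of its jumps. Then
\[
\E(1\wedge|W_s|/\delta)\le s\int(1\wedge|z|/\delta)\,\nu(dz)\le Cs\delta^{-\alpha}.
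\]
Hence $\E(\eps s-|W_s|)^+\ge\eps s/2$ for $s\le C^{-1}\eps^{\alpha/(1-\alpha)}$. For $t\ge T/2$ and small $\eps$, \eqref{eq:tent} gives $\E R_t(\eps)\ge C^{-1}\eps^{1/(1-\alpha)}$.
\end{remark}

\subsection{Arbitrary Relaxed Controls}

If the control reacts to the noise, the path after an interval $I$ depends on the noise inside $I$, and the proof of Proposition \ref{prop:ties} breaks down. The next theorem shows that the answer changes as well.

\begin{theorem}[Adapted controls]\label{thm:adapted}
Let $L$ have completely monotone jumps, and let $\E L_1^2<\infty$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose that $\int(1+\Psi)^{-1}<\infty$. Under Assumptions \ref{A1} and \ref{A2}, every $q\in\cR$ satisfies
\[
\int_0^T\|\cL_{X^1_t}-\mu_t\|_{-2}\,dt\le C/N .
\]
If, in addition, $g=0$ and $c(T,\cdot)=0$, then $|J^N(q)-J(q)|\le C/N$.
\item Suppose that $L$ is symmetric and $\int(1+\Psi)^{-1}=\infty$. Then, for some $A$, $\mu_0$ and $M$, the supremum of $|J^N(q)-J(q)|$ is not $O(1/N)$. Here the supremum is over $q\in\cR$ and over the data that satisfy Assumption \ref{A2} with $g=0$ and $c(T,\cdot)=0$.
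\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbf e$ be an independent exponential time with mean one. For $\lambda\in\R$ put
\[
L^\lambda_t=L_t+\lambda t,\qquad I_\lambda=-\inf_{t\le\mathbf e}L^\lambda_t,\qquad \pi_\lambda(x)=\Prob(I_\lambda\le x).
\]
By Lemma \ref{lem:rogers}, $\pi_\lambda$ is concave on $\Rp$, and it is smooth and positive on $(0,\infty)$.

\medskip
(i) The hypothesis excludes paths of finite variation, for which $\Psi(\xi)=O(|\xi|)$. So $\pi_\lambda(0)=0$ by Lemma \ref{lem:levy}(iv), and $\pi_\lambda$ is continuous on $\R$. The characteristic function of $L^\lambda_{\mathbf e}$ is bounded in modulus by $(1+\Psi)^{-1}$. Hence $L^\lambda_{\mathbf e}$ has a density bounded by $D_0=\frac1{2\pi}\int(1+\Psi)^{-1}$, for every $\lambda$.

We first compare the two extreme drifts. By \eqref{eq:wh}, for $\theta>0$,
\[
\log\frac{\E e^{-\theta I_M}}{\E e^{-\theta I_{-M}}}
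=\int_{-M}^M\E\big[\theta e^{\theta L^\lambda_{\mathbf e}};\,L^\lambda_{\mathbf e}<0\big]\,d\lambda\le2MD_0 .
\]
Write $\pi=\pi_{-M}$. By concavity,
$\E e^{-I_{-M}/\delta}=\int_0^\infty e^{-y}\pi(\delta y)\,dy\le2\pi(\delta)$. Therefore
\begin{equation}\label{eq:ratio}
\pi_M(3\delta)\le e^3\,\E e^{-I_M/\delta}\le C\pi(\delta),\qquad\delta>0 .
\end{equation}

Now fix $\eps>0$ and $0<t_1\le T$, and put $\delta=e^{MT}\eps t_1$. For $r\le s\le T$ let
\[
Q^r_s=Y_s+K_r-\delta,\qquad E(r,t)=\Big\{\inf_{r\le s\le t}Q^r_s\in[-2\delta,0]\Big\}.
\]
Let $t\le t_1$, and let $s^*$ attain the maximum in \eqref{eq:R}. Then $R_t(\eps)\le\eps|s^*-\tau_t|$. By \eqref{eq:Fd}, we have $d_t\le\delta$ at both $s^*$ and $\tau_t$. Take $r$ strictly between these two times. The earlier time gives $K_t-K_r\le\delta$, so $\inf_{[r,t]}Q^r\ge-2\delta$. By \eqref{eq:d}, the later time gives $\inf_{[r,t]}Q^r\le0$. Thus
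\begin{equation}\label{eq:RE}
R_t(\eps)\le\eps\int_0^t\1_{E(r,t)}\,dr .
\end{equation}

To estimate $\Prob(E(r,t))$ we use the function $w(x)=\pi(x+3\delta)-\pi(x)\ge0$. Let $\mathcal A$ be the generator of $L^{-M}$. We have $1-\pi(x)=\E e^{-T_x}$, where $T_x$ is the first time at which $x+L^{-M}$ is negative. By the Markov property and the smoothness of $\pi$, we get $\mathcal A(1-\pi)=1-\pi$ on $(0,\infty)$. Hence $\mathcal Aw=w$ on $(0,\infty)$. By concavity, $w'\le0$ there.

Choose $\delta'\in(0,\delta)$ with $\pi(\delta')\le\pi(\delta)/2$. Then $w\ge\pi(\delta)/2$ on $[-2\delta,\delta']$. Let $\varsigma=\inf\{s\in[r,T]:Q^r_s\le\delta'\}$. The process $Q^r-L^{-M}$ is adapted, absolutely continuous and nondecreasing. By It\^o's formula, $e^{-s}w(Q^r_s)$ stopped at $\varsigma$ is a supermartingale. (To apply the formula, write $w$ as a $C^2_b$ function plus a bounded function vanishing on $[\delta'/2,\infty)$, and use the compensation formula for the second part.) Since $Q^r_r=X_r-\delta$,
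\[
\E\big[e^{-(\varsigma-r)};\ \varsigma\le T,\ Q^r_\varsigma\ge-2\delta\big]\le\frac{2\,\E w(X_r-\delta)}{\pi(\delta)} .
\]
On $E(r,t)$ we have $\varsigma\le t$ and $Q^r_\varsigma\ge-2\delta$. On the same event,
\[
L^M_s-L^M_\varsigma\ge Q^r_s-Q^r_\varsigma\ge-3\delta,\qquad \varsigma\le s\le t .
\]
The strong Markov property of $L$ and \eqref{eq:ratio} now give
\begin{equation}\label{eq:Ew}
\int_r^Te^{-(t-r)}\Prob(E(r,t))\,dt\le\frac{2\pi_M(3\delta)}{\pi(\delta)}\,\E w(X_r-\delta)\le C\,\E w(X_r-\delta).
\end{equation}

For $x\ge0$, the function $\hat w(x)=w((x-\delta)^+)$ is nonincreasing, and
\[
w(x-\delta)\le\hat w(x)\le\Prob(|I_{-M}-x|\le3\delta).
\]
By Lemma \ref{lem:sk}(i), $X_r\ge L^{-M}_r-\inf_{s\le r}L^{-M}_s$. The independence in Lemma \ref{lem:levy}(ii) therefore yields
\[
\int_0^Te^{-r}\,\E w(X_r-\delta)\,dr\le\E\hat w\big(L^{-M}_{\mathbf e}+I_{-M}\big)\le\Prob\big(|L^{-M}_{\mathbf e}|\le3\delta\big)\le6D_0\delta .
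\]
Combining this with \eqref{eq:RE} and \eqref{eq:Ew}, we obtain
\[
\int_0^{t_1}\E R_t(\eps)\,dt\le C\eps^2t_1 .
\]
Summing over dyadic time intervals gives $\int_0^Tt^{-1/2}\E R_t(\eps)\,dt\le C\eps^2$. Since $e_N$ is independent of $Z^1$, it follows that $\int_0^Tt^{-1/2}\rho(t)\,dt\le C/N$. Lemma \ref{lem:reduce} proves (i).

\medskip
(ii) If $L$ is compound Poisson, the model of Theorem \ref{thm:lower} already gives the result. So assume that it is not. Then $L_t$ has no atoms for $t>0$. We use Proposition \ref{prop:model} with $A=[-1,1]$ and a control that waits for two nearly equal minima.

Put $t_0=T/4$. Let $\mathcal B$ be the set of paths on $[0,t_0]$ whose infimum is at least $-B'$ and equals their infimum over $[t_0/3,2t_0/3]$. For large $B'$ we have $\Prob(L\in\mathcal B)>0$. Indeed, the increments of $L$ are unbounded in both directions, so the middle third can contain a dip deeper than the oscillation on the outer thirds.

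By symmetry, $U_s=L_{(t_0-s)-}-L_{t_0}$ and $V_s=L_{t_0+s}-L_{t_0}$, for $s\le t_0$, are independent copies of $L$. Let $0<\delta\le1$ and divide $[-B',0]$ into at most $C/\delta$ cells of length at most $\delta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:near}
\Prob\big(U,V\in\mathcal B,\ |\inf U-\inf V|\le\delta\big)\ge C^{-1}\delta .
\end{equation}
Define $\underline L=\inf_{s\le t_0}L_s$ and
\[
\varsigma=\inf\{s\ge t_0:L_s\le\underline L+2\delta\},\qquad
E_0=\{\varsigma\le5t_0/3,\ L_\varsigma\ge\underline L-\delta\}.
\]
On the event in \eqref{eq:near}, $E_0$ occurs, and $L-L_\varsigma\ge-3\delta$ on $[\varsigma,\varsigma+t_0/3]$. Moreover, $\Prob(\inf_{s\le t_0/3}L_s\ge-3\delta)\le C\pi_0(3\delta)$. By the strong Markov property,
\[
\Prob(E_0)\ge C^{-1}\delta/\pi_0(3\delta).
\]

Take $a_s=\1_{\{s>\varsigma\}}$, and let $I_*=-\inf_{s\ge0}(L_s+s)$. Given $E_0$, the path $W$ stays above $\underline L-4\delta$ with probability at least $\Prob(I_*\le3\delta)$. Suppose that this happens, that $X_0=0$, and that $U\in\mathcal B$. The last condition is known at time $t_0$ and holds on the event in \eqref{eq:near}, so it can be added to $E_0$ without affecting the lower bound for $\Prob(E_0)$. For $t\ge T/2$, \eqref{eq:d} then gives $d_t\le6\delta$ both at $\varsigma\ge t_0$ and at some point of $[t_0/3,2t_0/3]$. One of these two points is at distance at least $t_0/6$ from $\tau_t$. With $\delta=\eps t_0/72$ we get $R_t(\eps)\ge\eps t_0/12$. Hence
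\[
\int_0^T\E R_t(\eps)\,dt\ge C^{-1}\eps^2\,\frac{\Prob(I_*\le3\delta)}{\pi_0(3\delta)} .
\]

Suppose that the supremum in (ii) were $O(1/N)$. Proposition \ref{prop:model} would give $\Prob(I_*\le x)\le C\pi_0(x)$ at $x=\kappa_0t_0N^{-1/2}/24$ for all large $N$. By monotonicity and the concavity of $\pi_0$, this extends to all $x>0$. Thus $\E e^{-\theta I_*}/\E e^{-\theta I_0}$ would be bounded in $\theta$. By \eqref{eq:wh}, however, the logarithm of this ratio is at least
\[
\int_0^\infty e^{-t}\,\E\big[e^{-\theta(L_t+t)^-}-e^{-\theta L_t^-}\big]\frac{dt}t
-\int_0^\infty(1-e^{-t})\Prob(L_t<-t)\frac{dt}t .
\]
The second integral is finite by Chebyshev's inequality. The first has a nonnegative integrand. By Fatou's lemma, symmetry and \eqref{eq:fejer}, its lower limit as $\theta\to\infty$ is at least
\[
\frac12\int_0^\infty e^{-t}\Prob(|L_t|\le t)\frac{dt}t\ge C^{-1}\int_\R\frac{d\xi}{1+\Psi(\xi)+|\xi|}.
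\]

It remains to show that the last integral diverges. The jump densities are mixtures of exponentials, and
$\int_0^\infty(1-\cos\xi z)e^{-yz}dz=\xi^2/(y(y^2+\xi^2))$. So $\Psi$ is nondecreasing on $\Rp$. Put $z_j=2^j/(1+\Psi(2^j))$. By Cauchy condensation, the hypothesis gives $\sum z_j=\infty$. Then $\sum z_j/(1+z_j)=\infty$, and a second condensation shows that the integral is infinite. This contradiction proves (ii).
\end{proof}

Because the upper bounds are uniform in the control, they pass to optimal values.

\begin{corollary}[Optimal values and optimal controls]\label{cor:value}
Under the hypotheses of Theorem \ref{thm:upper},
\[
\Big|\inf_{\cS}J^N-\inf_{\cS}J\Big|\le C\Theta_N .
\]
Under the hypotheses of Theorem \ref{thm:adapted}(i), with $g=0$ and $c(T,\cdot)=0$,
\[
\Big|\inf_{\cR}J^N-\inf_{\cR}J\Big|\le C/N .
\]
In either case, a minimizer of $J$ minimizes $J^N$ over the same class up to twice the stated error.
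\end{corollary}

\begin{remark}
The particles in Corollary \ref{cor:value} use independent copies of one control. For the centralized problem, in which each control may observe all particles, the corollary gives only an upper bound on the value. We make no claim about the reverse inequality, about multiplicative noise, or about terminal costs under arbitrary adapted controls.
\end{remark}

\subsection{Gaussian Fluctuations}

In the next theorem, deterministic linear motion counts as a compound Poisson process with drift.

\begin{theorem}[Central limit theorem and its failure]\label{thm:clt}
Let $\E L_1^2<\infty$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose that $L$ is not a compound Poisson process with drift. Under Assumptions \ref{A1} and \ref{A2}, for every $q\in\cS$, the field
\[
\sqrt N\,\la\mu^N_t-\mu_t,\varphi\ra,\qquad t\le T,\quad\varphi\in C^2_b(\Rp),
\]
converges in finite-dimensional distributions to a centred Gaussian field.
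\item If $L$ is a compound Poisson process with drift, this conclusion fails for some initial law and data satisfying the same assumptions, and some constant control.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The law of $L_1$ has no atoms. By Wiener's lemma, the average of $e^{-2\Psi}$ over $[-n,n]$ tends to zero. So $\Psi(\sqrt N\,\cdot)\to\infty$ locally in measure, and dominated convergence gives
\[
\sqrt N\,\Theta_N=\int_\R\frac{dv}{(1+\Psi(\sqrt Nv))^2+v^2}\longrightarrow0 .
\]

Let $\|\varphi\|_{C^2}\le1$. Define $\tau^i$, $G^i$ and $\gamma^i$ from $Z^i$, and put
\[
\Phi^i_{r,t}=\varphi'(\bar X^i_t)\1_{\{r>\tau^i_t\}}G^i_{r,t}\gamma^i_r,\qquad P_{r,t}\varphi=\E\Phi^1_{r,t}.
\]
The linear operators $P_{r,t}$ are uniformly bounded on $C_b^2$. By Taylor's formula and \eqref{eq:lin}, applied to each particle,
\[
\la\eta^N_t,\varphi\ra=\la\bar\mu^N_t-\mu_t,\varphi\ra+\int_0^t\frac1N\sum_i\la\eta^N_r,\Phi^i_{r,t}\ra\,dr
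\]
up to an error of $L^1$ norm at most $C\Theta_N$.

Let $\omega_i=\la\eta^N_r,\Phi^i_{r,t}-P_{r,t}\varphi\ra$. Then $\E\omega_1^2\le C/N$. If $\mu^N$ is replaced by $\widetilde\mu^N$ in both factors of $\omega_1\omega_2$, integration over $Z^1$ gives zero. By Lemma \ref{lem:coupling}, $|\E\omega_1\omega_2|\le CN^{-3/2}$. Hence $N^{-1}\sum_i\omega_i$ has $L^2$ norm at most $CN^{-3/4}$. Consequently,
\[
\la\eta^N_t,\varphi\ra=\la\bar\mu^N_t-\mu_t,\varphi\ra+\int_0^t\la\eta^N_r,P_{r,t}\varphi\ra\,dr
\]
up to an error of $L^1$ norm at most $C(\Theta_N+N^{-3/4})$, uniformly in $t$ and $\varphi$.

Iterate this Volterra identity. The $n$th iterate carries a factor $(CT)^n/n!$, so the accumulated error is $o(N^{-1/2})$. Up to this error, $\la\eta^N_t,\varphi\ra$ is the centred average of the bounded, independent and identically distributed variables
\[
\varphi(\bar X^i_t)+\sum_{n\ge1}\int_{0<t_n<\dots<t_1<t}(P_{t_n,t_{n-1}}\cdots P_{t_1,t}\varphi)(\bar X^i_{t_n})\,dt_1\cdots dt_n .
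\]
The multivariate central limit theorem gives (i).

(ii) Use the model of Proposition \ref{prop:model} with the constant control that cancels the drift of $L$. With positive probability, $X_0=0$ and $W=0$ on $[0,T]$. On this event $R_T(\eps)=\eps T$. By \eqref{eq:SR}, $\E S_T\ge C^{-1}N^{-1/2}$ for large $N$.

Suppose that the conclusion of (i) holds. The variables $\sqrt N\la\eta^N_t,\varphi\ra$ are bounded in $L^2$, so
\begin{equation}\label{eq:centred}
\sqrt N\la\eta_t,\varphi\ra\longrightarrow0\qquad\text{for all }t\le T\text{ and }\varphi\in C_b^2 .
\end{equation}
By dominated convergence, $\sqrt N\int_0^T|\E h_r|\,dr\to0$. By \eqref{eq:S}, the difference $D_T=X^1_T-\bar X^1_T$ equals $\int_{\tau_T}^Th_r\,dr+S_T$. Using \eqref{eq:cond}, we conclude that $\liminf_N\sqrt N\,\E D_T>0$.

Now choose $\varphi\in C_b^2$ with $0\le\varphi'\le1$, $|\varphi''|\le1$, and $\varphi'=1$ on $[0,n]$. Taylor's formula and \eqref{eq:strong} give
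\[
|\la\eta_T,\varphi\ra-\E D_T|\le CN^{-1/2}\,\Prob(\bar X^1_T>n)+C/N .
\]
For large $n$ this contradicts \eqref{eq:centred}.
\end{proof}

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Auxiliary Theorems}

\begin{lemma}[Bracketing inequality {\cite[Theorem 2.14.2]{vdVW1996}}]\label{lem:bracket}
Let $\mathcal H$ be a countable class of measurable functions bounded by one, and let $P_N$ be the empirical measure of $N$ independent samples from $P$. Let $n(\eps)$ be the least number of brackets $[h_1,h_2]$ with $\|h_2-h_1\|_{L^2(P)}\le\eps$ that cover $\mathcal H$. Then, with a universal constant $C$,
\[
\E\sup_{h\in\mathcal H}|\la P_N-P,h\ra|\le\frac C{\sqrt N}\int_0^1\sqrt{1+\log n(\eps)}\,d\eps .
\]
\end{lemma}

\begin{lemma}[Classical facts on L\'evy processes \cite{Spitzer1956,Sato1999}]\label{lem:levy}
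Let $W$ be a real L\'evy process.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\E W_1^2<\infty$, then
\begin{equation}\label{eq:spitzer}
\E\sup_{s\le t}W_s=\int_0^t\E W_s^+\,\frac{ds}s .
\end{equation}
\item Let $\mathbf e$ be an independent exponential time with rate $p>0$, and let $I=-\inf_{s\le\mathbf e}W_s$. Then $I$ and $W_{\mathbf e}+I$ are independent, and for $\theta>0$,
\begin{equation}\label{eq:wh}
\log\E e^{-\theta I}=-\int_0^\infty e^{-pt}\,\E\big[1-e^{-\theta W_t^-}\big]\frac{dt}t .
\end{equation}
If $W_t\to+\infty$, then \eqref{eq:wh} also holds with $p=0$ and $\mathbf e=\infty$.
\item If $W$ is not a compound Poisson process with drift, then $W_t$ has no atoms for $t>0$.
\item If $W$ has infinite variation, then almost surely $\inf_{s\le t}W_s<0$ for every $t>0$.
\end{enumerate}
\end{lemma}

Formula \eqref{eq:spitzer} follows by refining the time grid in the Kac--Spitzer identity $\E\max_{0\le j\le n}S_j=\sum_{j=1}^n\E S_j^+/j$ for random walks \cite{Spitzer1956}. For (ii)--(iv), see Sections 45 and 48, Theorem 27.4, and Section 47 of \cite{Sato1999}, respectively.

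\begin{lemma}[Rogers' theorem \cite{Rogers1983,Kwasnicki2019}]\label{lem:rogers}
If $W$ has completely monotone jumps, then the law of the variable $I$ in Lemma \ref{lem:levy}(ii), for $p>0$, is a mixture of exponential laws, possibly with an atom at zero.
\end{lemma}

\end{document}
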